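\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}\newcommand{\bg}{\bm g}
\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}\newcommand{\br}{\bm r}
\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}\newcommand{\bone}{\bm 1}\newcommand{\bet}{\bm\eta}
\newcommand{\BA}{\bm A}\newcommand{\BB}{\bm B}\newcommand{\BC}{\bm C}
\newcommand{\BG}{\bm G}\newcommand{\BH}{\bm H}\newcommand{\BI}{\bm I}
\newcommand{\BM}{\bm M}\newcommand{\BP}{\bm P}\newcommand{\BR}{\bm R}
\newcommand{\BS}{\bm S}\newcommand{\BU}{\bm U}\newcommand{\BV}{\bm V}
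\newcommand{\BW}{\bm W}\newcommand{\BZ}{\bar{\bm Z}}\newcommand{\BPi}{\bm\Pi}
\newcommand{\RR}{\mathbb R}\newcommand{\eps}{\varepsilon}
\newcommand{\lag}{\langle}\newcommand{\rag}{\rangle}\newcommand{\ts}{\tilde s}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}\DeclareMathOperator{\range}{range}

\begin{document}
\title{\bf Neural Collapse under Diverging Class Imbalance:\\ From the Simplex to an Ultrametric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers trained on balanced data end up placing all classes at equal distances from one another, a phenomenon known as neural collapse. For the unconstrained feature model under cross-entropy loss, Hong and Ling showed that the predictions return to this simplex as the sample grows, provided there are two class sizes with a fixed ratio. We ask what replaces the simplex when the classes grow at different rates. The answer is an ultrametric. For a fixed number of classes of arbitrary sizes $n_k$ and a fixed positive bias penalty, we prove the following.
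(a) The margin between classes $j$ and $k$ equals $\frac12\log\max\{1,n_j/\lambda^2,n_k/\lambda^2\}$, up to an error that is bounded uniformly over all class sizes and all regularization levels $\lambda$.
(b) Whenever this margin diverges, the corresponding softmax probability has an asymptotically exact closed form.
(c) The simplex survives if and only if the largest and the second smallest class agree on the logarithmic scale.
Finally, (d) Hong and Ling's condition on the bias penalty marks a phase transition. For well-separated sizes, a sample spreads its residual probability evenly over the rarer classes on one side of the transition, and evenly over the more frequent classes on the other.
\end{abstract}

\section{Introduction}
Late in training, the last layer of a deep classifier often takes a very simple form. Papyan, Han and Donoho~\cite{PHD20} named this \emph{neural collapse} (${\cal NC}$): the features of each class concentrate at one point, and these points form a regular simplex, or equiangular tight frame (ETF). The usual explanation goes through the unconstrained feature model (UFM), in which the features are free variables~\cite{FHLS21,LS22,MPP20,ZDZ21}.

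Unequal class sizes break the symmetry. Hong and Ling~\cite{HL24} showed that the features of the cross-entropy UFM still collapse within classes, and they analyzed the case of two class sizes in detail. They also found that imbalance fades with more data. If the two sizes grow at a fixed ratio and the bias penalty is not too small, then the mean predictions converge to an ETF.

A fixed ratio is a special way for a dataset to grow. When common classes are easier to collect than rare ones, the imbalance grows along with the sample, and it may do so on several scales at once. This leads to the following questions.
\begin{enumerate}[~~~(a)]
\item What replaces the simplex when the classes grow at different rates?
\item Can the predicted probabilities be computed for arbitrary class sizes?
\item How much imbalance can the simplex withstand?
\item Is the condition on the bias penalty in~\cite{HL24} needed, and what happens without it?
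\end{enumerate}

Our contributions are as follows.
(i) Up to a bounded error, the margins form an \emph{ultrametric}: the margin between two classes is set by the larger one, whichever of the two the sample belongs to. The bound is uniform in the class sizes and the regularization level, on both sides of the minority collapse threshold (Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}).
(ii) Every vanishing softmax probability is given by an explicit formula up to a factor $1+o(1)$. The classes that stay near or beyond the collapse threshold solve a smaller UFM of their own (Theorem~\ref{thm:main}).
(iii) We give a necessary and sufficient condition for convergence to the ETF (Corollary~\ref{cor:etf}).
(iv) We show that the condition on the bias is sharp. For well-separated class sizes we determine the limit on the other side, where the direction of confusion is reversed (Theorem~\ref{thm:bias}).

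\subsection{Notation}
Vectors and matrices are in boldface. We write $\be_k$ for a standard basis vector, $\bone$ for the all-ones vector, and $\BC=\BI-\bone\bone^\top/K$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, $^\dagger$ is the pseudo-inverse, and $\avg$ is an arithmetic mean. The number of classes $K\ge2$ is fixed. The symbols $O,o,\lesssim,\asymp,\sim$ refer to a sequence of instances along which all other parameters may vary.

\subsection{Organization}
Section~\ref{s:prelim} sets up the model and reviews earlier work. Section~\ref{s:main} states the results, Section~\ref{s:examples} illustrates them, and Section~\ref{s:proof} contains the proofs.

\section{Preliminaries}\label{s:prelim}
\subsection{Unconstrained feature model}
Let the classes have sizes $n_1\ge\dots\ge n_K\ge1$ with sum $N$, and let $d\ge K$. The UFM minimizes
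\begin{equation}\label{eq:ufm}
\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\ell_{CE}(\BW^\top\bm h_{ki}+\bb,\be_k)+\frac{\lambda_W}2\|\BW\|_F^2+\frac{\lambda_H}2\|\BH\|_F^2+\frac{\lambda_b}2\|\bb\|^2
\end{equation}
over $\BW=[\bw_1,\dots,\bw_K]\in\RR^{d\times K}$, $\BH=[\bm h_{ki}]\in\RR^{d\times N}$ and $\bb\in\RR^K$. Here $\ell_{CE}(\bx,\be_k)=\log\sum_je^{x_j}-x_k$ and $\lambda_W,\lambda_H>0$. We allow $\lambda_b\in[0,\infty]$. The value $\infty$ means $\bb=0$, and for $\lambda_b=0$ we normalize $\bb\perp\bone$. Put
\[
\lambda_Z=\sqrt{\lambda_W\lambda_H},\qquad \lambda=N\lambda_Z,\qquad s_k=\frac{\sqrt{n_k}}{\lambda},\qquad \beta=\frac{N\lambda_b}{\lambda^2}=\lambda_b\sum_ks_k^2 .
\]
We call $s_k$ the \emph{strength} of class $k$ and write $\BS=\diag(s_1,\dots,s_K)$.

We use the reduction in~\cite[Section 2.1 and Theorem 3.1(a)]{HL24}. At a global minimizer of~\eqref{eq:ufm}, the prediction $\BW^\top\bm h_{ki}=\bz_k$ depends only on $k$. Moreover, the mean prediction matrix $\BZ=[\bz_1,\dots,\bz_K]=(Z_{jk})$ and the bias minimize the convex function
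\begin{equation}\label{eq:red}
\sum_{k=1}^Ks_k^2\,\ell_{CE}(\bz_k+\bb,\be_k)+\|\BZ\BS\|_*+\frac\beta2\|\bb\|^2,
\end{equation}
which is their objective multiplied by $N/\lambda^2$. The reduction averages the predictions within each class at fixed $\bb$, so it also applies to $\lambda_b\in\{0,\infty\}$. The function~\eqref{eq:red} is coercive on $\{\bb\perp\bone\}$, so minimizers exist in all cases.

Let $\bp_k$ be the softmax of $\bz_k+\bb$ at a minimizer, and let $\BP=[\bp_1,\dots,\bp_K]$. Thus $P_{jk}$ is the probability that a sample of class $k$ gives to label $j$. The matrix $\BP$ is unique because $\ell_{CE}$ is strictly convex modulo $\bone$. The \emph{margin} of class $k$ over label $j$ is
\[
m_{jk}=\log\frac{P_{kk}}{P_{jk}}=(Z_{kk}+b_k)-(Z_{jk}+b_j).
\]

\subsection{Neural collapse}
\paragraph{${\cal NC}$ on balanced data:} The minimizer is an ETF, so all margins are equal~\cite{FHLS21,LS22,ZDZ21}. If the common strength is $s>1$, then $P_{jk}=1/(Ks)$ for $j\ne k$~\cite[Theorem 3.1(c)]{HL24}.

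\paragraph{${\cal NC}$ on imbalanced data:} Fang, He, Long and Su~\cite{FHLS21} discovered minority collapse, in which rare classes become indistinguishable. For two class sizes, each shared by at least two classes, Hong and Ling located its threshold at minority strength $1$~\cite[Theorem 3.2]{HL24}. Their limit theorem~\cite[Theorem 3.4]{HL24} keeps $\lambda$ and the size ratio fixed and assumes $\lambda_b^{-1}=o(\sqrt N\log N)$. Its proof reduces the two-size problem to one scalar equation.

The other closely related work is by Thrampoulidis, Kini, Vakilian and Behnia~\cite{TKV22}; see also~\cite{BKV23}. For two fixed class sizes and $\lambda\to0$, they proved that the normalized margins become equal, which gives their SELI geometry. They also observed that convergence to it worsens with imbalance. Their formulas for a diverging ratio are taken after $\lambda\to0$, when the margins have already equalized. The structure we find appears when the limits are taken together.

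\paragraph{${\cal NC}$ in related models:} Closed forms for arbitrary class sizes are known for the squared loss~\cite{DTO23}, and for bias-free cross-entropy with nonnegative features~\cite{DTN24}. In the latter model the class means are orthogonal and $m_{jk}$ does not depend on the competing label $j$. Recent work also studies reweighted losses, both their minimizers~\cite{LXS26} and their training dynamics~\cite{ZT26}. We know of no earlier description of the minimizer of~\eqref{eq:ufm} that is uniform in the imbalance.

\section{Main results}\label{s:main}
\begin{definition}[\bf Size ultrametric]
Let $\BU=(u_{jk})$, where $u_{kk}=0$ and
\[
u_{jk}=\log\max\{1,s_j,s_k\},\qquad j\ne k .
\]
\end{definition}
It is symmetric and satisfies $u_{jk}\le\max\{u_{ji},u_{ik}\}$. It is the distance on a tree in which the classes branch off in order of size, and all classes of strength at most $1$ share a leaf. We measure the freedom of the bias by
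\[
\theta=\frac{s_1}{\beta\log(e+s_1)}\in[0,\infty].
\]
If $\lambda$ is fixed and $N\to\infty$, then $\theta\asymp(\lambda_b\sqrt N\log N)^{-1}$. Hence $\theta\to0$ is exactly the condition on the bias in~\cite[Theorem 3.4]{HL24}.

\begin{theorem}\label{thm:main}
Consider any sequence of instances with $\theta\to0$, and let $j\ne k$.
\begin{enumerate}[(a)]
\item {\bf (Ultrametric margins)} $m_{jk}=u_{jk}+O(1)$.
\item {\bf (Closed form)} If $u_{jk}\to\infty$, then $P_{jk}\sim\rho_{jk}Q_{jk}$, where
\begin{equation}\label{eq:Q}
\rho_{jk}=\sum_{i=1}^K\Big(1-\frac{u_{ik}}{u_{jk}}\Big)_+,\qquad
Q_{jk}=\frac2\pi\int_0^\infty\frac{dt}{(t^2+s_j^2)(t^2+s_k^2)\sum_{i=1}^K(t^2+s_i^2)^{-1}} .
\end{equation}
\item {\bf (Classifiers)} If $u_{jk}\to\infty$, then $\|\bw_j-\bw_k\|^2\asymp N\lambda_H\,u_{jk}e^{u_{jk}}$.
\item {\bf (Decoupling of the tail)} Suppose that $s_i\to\hat s_i\in(0,\infty)$ for $i$ in a set $T$, and $s_i\to\infty$ for $i\notin T$. Then the $T\times T$ block of $\BP$ converges to the probability matrix of the bias-free problem~\eqref{eq:red} with the classes in $T$ alone and strengths $\hat s_i$.
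\end{enumerate}
\end{theorem}

No relation between the class sizes is assumed. The constants in (b) are moderate, since
\[
1\le\rho_{jk}\le K-1,\qquad \frac1{K(s_j+s_k)}\le Q_{jk}\le\frac1{\max\{s_j,s_k\}} .
\]
(Bound the sum inside the integral above by $K/t^2$ and below by one of its terms.) The factor $Q_{jk}$ is symmetric. All asymmetry comes from $\rho_{jk}$, a weighted count of the classes that are closer to $k$ in the tree than $j$ is. Part (c) shows the same tree in the classifiers. Seen from a frequent class, all much rarer classes look like one point, and they separate again at the next scale.

For a fixed bias penalty, no limit is needed.

\begin{corollary}[\bf Uniform law]\label{cor:uniform}
For every $K$ and $\lambda_0>0$ there is a constant $C(K,\lambda_0)$ such that
\[
\max_{j,k}|m_{jk}-u_{jk}|\le C(K,\lambda_0)
\]
for all class sizes, all $\lambda_W,\lambda_H>0$ and all $\lambda_b\in[\lambda_0,\infty]$.
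\end{corollary}

In particular, once $s_{K-1}\ge1$, the largest and smallest margins differ by $\frac12\log(n_1/n_{K-1})+O(1)$, however small $\lambda$ is. This quantifies, for the regularized minimizer, the slow convergence to SELI observed in~\cite{TKV22}. Note also that $s_K$ does not appear in $\BU$. The smallest class is predicted with probability tending to one whenever $s_{K-1}\to\infty$, even if $s_K\to0$.

\begin{corollary}[\bf When the simplex survives]\label{cor:etf}
If $\theta\to0$ and $s_1\to\infty$, then $\BZ=-\BC\BU+o(\log s_1)$. The mean predictions converge to an ETF, in the sense that $\BZ^\top\BZ/\|\BZ\|_F^2\to\BC/(K-1)$, if and only if
\[
\log s_{K-1}/\log s_1\to1 .
\]
For fixed $\lambda$, this condition reads $n_1/n_{K-1}=N^{o(1)}$.
\end{corollary}

We now turn to the condition $\theta\to0$. The next theorem compares its two sides when each class lies on its own scale.

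\begin{theorem}[\bf Phase transition in the bias penalty]\label{thm:bias}
Suppose that $L:=\log s_1\to\infty$, that $s_{k+1}/s_k\to0$ for all $k<K$, and that $\log s_k/L\to\alpha_k>0$ for all $k$.
\begin{enumerate}[(a)]
\item If $\theta\to0$, then $\bb/L\to0$ and
\[
s_kP_{jk}\to\begin{cases}0,&j<k,\\ \frac1{\sqrt{(K-k)(K-k+1)}},&j>k,\end{cases}
\qquad
\frac{m_{jk}}L\to\begin{cases}\alpha_j,&j<k,\\ \alpha_k,&j>k.\end{cases}
\]
\item Suppose that $\theta\to\infty$ and $\log\beta/L\to\kappa\in[-\infty,1]$; this includes $\lambda_b=0$. Put $\phi_1=0$ and $\phi_j=2-\max\{\alpha_j,\kappa\}$ for $j\ge2$. Then $(b_1-b_j)/L\to\phi_j$ and
\[
s_kP_{jk}\to\begin{cases}\frac1{\sqrt{k(k-1)}},&j<k,\\ 0,&j>k,\end{cases}
\qquad
\frac{m_{jk}}L\to\begin{cases}\alpha_k,&j<k,\\ \phi_j-\frac1k\sum_{l\le k}\phi_l+\frac{k-1}k\alpha_k,&j>k.\end{cases}
\]
\end{enumerate}
\end{theorem}

Thus the bias penalty decides which labels compete with the true one. In (a), a sample of class $k<K$ spreads its residual probability evenly over the rarer classes. In (b), a sample of class $k>1$ spreads it evenly over the more frequent classes. The hypothesis $\theta\to0$ in Theorem~\ref{thm:main} is therefore sharp in order, because in (b) we have $m_{K1}-u_{K1}\to\infty$ however slowly $\theta$ diverges.

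We end this section with the limits of these results. The number of classes is fixed, and the proofs use compactness. They give neither an explicit value of $C(K,\lambda_0)$ nor a rate in Theorem~\ref{thm:main}(b). We do not describe the critical window $\theta\asymp1$, or the phase $\theta\to\infty$ for classes of comparable sizes. Whether trained networks show the same tree is an empirical question that we leave open.

\section{Examples}\label{s:examples}
The following examples are computed from the theorems; we report no experiments.

\paragraph{One or two class sizes.} For balanced data, $\rho_{jk}=1$ and $Q_{jk}=1/(Ks)$, which is the exact value recalled in Section~\ref{s:prelim}. Now take $k_A$ classes of strength $s_A$ and $k_B$ classes of strength $s_B$, with $\theta\to0$, $1\le s_B=o(s_A)$ and $\log s_B/\log s_A\to\alpha$. For a majority class $j$ and a minority class $k$, Theorem~\ref{thm:main}(b) gives
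\[
P_{kj}\sim\frac1{s_A\sqrt{Kk_B}},\qquad \frac{P_{jk}}{P_{kj}}\to k_B-(k_B-1)\alpha .
\]
The last ratio is the unknown $t$ in the scalar equation of~\cite{HL24}, where it tends to $1$ at fixed imbalance.

\paragraph{Three scales.} Let $\lambda=1$ and $(n_1,n_2,n_3)=(n^6,n^4,n^2)$ with $n\to\infty$. Then $(m_{jk})/\log n$ tends to
\[
\begin{bmatrix}0&3&3\\3&0&2\\3&2&0\end{bmatrix}\ \text{ for fixed }\lambda_b>0,
\qquad\qquad
\begin{bmatrix}0&2&1\\4&0&1\\5&4&0\end{bmatrix}\ \text{ for }\lambda_b=0 .
\]
In the first case $P_{21}\sim P_{31}\sim\frac1{\sqrt6\,n^3}$, $P_{12}\sim P_{13}\sim\frac4{3\sqrt6\,n^3}$ and $P_{23}\sim P_{32}\sim\frac1{\sqrt2\,n^2}$.

\paragraph{Instability under a free bias.} Let $K=3$, $\lambda_b=0$ and $\alpha_2=\alpha_3=\alpha\in(0,1)$. If $n_2=n_3$, then $m_{32}=m_{23}$ by uniqueness of $\BP$. If $n_2/n_3\to\infty$, however slowly, then Theorem~\ref{thm:bias}(b) gives $m_{32}/m_{23}\to1/\alpha$. So with a free bias, the growth exponents alone do not determine the leading order of the margins. By Corollary~\ref{cor:uniform}, any fixed bias penalty removes this instability.

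\section{Proof}\label{s:proof}
We group the classes into tiers of comparable size and treat the tiers in decreasing order. Within a tier, the loss becomes a margin constraint in the limit, as is familiar from~\cite{RZH03}. We solve that limit problem by using a polar factor as dual certificate, an idea from~\cite{TKV22}. The main work is to control the interaction between tiers. This requires estimates at the scale of the smaller tier, which can be arbitrarily far below that of the larger one.

\subsection{Basic facts and optimality condition}
Put
\[
\ts_k=e+s_k,\qquad \br_k=\be_k-\bp_k,\qquad \bg_k=s_k\br_k,\qquad \BG=[\bg_1,\dots,\bg_K],\qquad \BM=(\BZ\BS^2\BZ^\top)^{1/2}.
\]
We will use the elementary inequality
\begin{equation}\label{eq:xlogx}
x\log(1/x)\le x\log\sigma+1/\sigma,\qquad x,\sigma>0 .
\end{equation}

\begin{lemma}[\bf Optimality condition]\label{lem:opt}
Every minimizer of~\eqref{eq:red} satisfies
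\begin{gather}
\|\BG\|\le1,\qquad \bz_k=\BM\br_k=\BG\BG^\top\bz_k,\qquad \BM=\sum_ks_k\bg_k\bz_k^\top=\sum_ks_k\bz_k\bg_k^\top,\label{eq:kkt}\\
\beta\bb=\sum_ks_k\bg_k\qquad\text{if }\beta<\infty.\label{eq:kktb}
\end{gather}
Moreover $\bz_k\perp\bone$, $\bb\perp\bone$, and
\begin{equation}\label{eq:basic}
1-P_{kk}\le1/s_k,\qquad \|\br_k\|\lesssim1/\ts_k,\qquad \lag\bg_k,\bz_k+\bb\rag\le K\log\ts_k .
\end{equation}
\end{lemma}
\begin{proof}
In the variable $\BA=\BZ\BS$, the gradient of the first term of~\eqref{eq:red} is $-\BG$. So optimality means~\eqref{eq:kktb} together with $\BG\in\partial\|\BA\|_*$. Let $\BA=\BV_1\bm\Sigma\BV_2^\top$ be a compact SVD. Then $\BG=\BV_1\BV_2^\top+\BR$ with $\BV_1^\top\BR=0$, $\BR\BV_2=0$ and $\|\BR\|\le1$. Since $\BM=\BV_1\bm\Sigma\BV_1^\top$, we get $\|\BG\|\le1$, $\BM\BG=\BA$ and $\BM=\BG\BA^\top=\BG\BG^\top\BM$. This proves~\eqref{eq:kkt}. Orthogonality to $\bone$ follows from $\bone^\top\BG=0$.

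The first two bounds in~\eqref{eq:basic} follow from $\|\br_k\|\le\min\{\sqrt2,1/s_k\}$. For the third, apply~\eqref{eq:xlogx} with $\sigma=\ts_k$:
\[
\lag\bg_k,\bz_k+\bb\rag=s_k\sum_{j\ne k}P_{jk}m_{jk}\le s_k\sum_{j\ne k}P_{jk}\log\frac1{P_{jk}}\le\log\ts_k+K-1.\qedhere
\]
\end{proof}

\subsection{Tiers and the solution structure}\label{ss:tiers}
Each asymptotic claim of Section~\ref{s:main} asserts that some quantity is bounded or has a given limit. It therefore suffices to prove it along a further subsequence of any given subsequence. In particular, we may assume that all $s_k$ and all ratios $\ts_j/\ts_k$ converge in $[0,\infty]$.

Place $j$ and $k$ in the same \emph{tier} if $\ts_j\asymp\ts_k$, and list the tiers $\Gamma_1,\dots,\Gamma_J$ in decreasing order of size. Put
\[
\sigma_a=\max_{k\in\Gamma_a}\ts_k,\qquad L_a=\log\sigma_a\ge1,\qquad \tau_k=\lim s_k/\sigma_a\quad(k\in\Gamma_a).
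\]
Then $\sigma_a\to\infty$ for $a<J$, while $\sigma_J$ either diverges or converges. In a diverging tier every $\tau_k$ is positive. For $a<c$ we have $\sigma_c=o(\sigma_a)$ and $L_a/L_c\le1+\log(\sigma_a/\sigma_c)$, so
\begin{equation}\label{eq:scale}
L_c\le L_a,\qquad L_a\sigma_c/\sigma_a=o(L_c)\qquad(a<c).
\end{equation}

Let $T_a=\Gamma_a\cup\dots\cup\Gamma_J$. Let $\BC_a$ be the orthogonal projection onto the vectors that are supported on $T_a$ and sum to zero, so that $\BC_1=\BC$. Set $\BC_{J+1}=0$ and
\[
\BPi_a=\BC_a-\BC_{a+1},\qquad \BB_a=\Big(\sum_{k\in\Gamma_a}\tau_k^2\,\BC_a\be_k\be_k^\top\BC_a\Big)^{1/2}.
\]
The $\BPi_a$ are mutually orthogonal projections. The range of $\BPi_a$ consists of the vectors in $\range\BC_a$ that are constant on $T_{a+1}$. It is spanned by $\{\BC_a\be_k\}_{k\in\Gamma_a}$, and these vectors are linearly independent if $a<J$. If $\sigma_a\to\infty$, then $\range\BB_a=\range\BPi_a$.

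For $a<J$ and $j\in\Gamma_a$, define $\Delta_j(\bv)=\avg_{i\in T_{a+1}}v_i-v_j$. Then $\Delta_j(\bv)=\Delta_j(\BPi_a\bv)$, and direct computation gives
\begin{align}
\lag\bx,\bv\rag&=-\sum_{j\in\Gamma_a}x_j\Delta_j(\bv)&&(\bx\in\range\BPi_a),\label{eq:pair}\\
-(\BPi_a\br_k)_j&=P_{jk}+\frac1{|T_a|}\sum_{i\notin T_a}P_{ik}&&(j\in\Gamma_a,\ k\in T_{a+1}).\label{eq:coord}
\end{align}

\begin{lemma}\label{lem:Q}
If $\sigma_a\to\infty$, $j\in\Gamma_a$ and $k\in T_a\setminus\{j\}$, then $\sigma_aQ_{jk}\to-(\BB_a^\dagger)_{jk}>0$.
\end{lemma}
\begin{proof}
For $t>0$ let $f_i=\lim(t^2+s_i^2/\sigma_a^2)^{-1}$. This equals $0$ off $T_a$, $(t^2+\tau_i^2)^{-1}$ on $\Gamma_a$, and $t^{-2}$ on $T_{a+1}$. The vector $\bx=f_j(\be_j-\bm f/\sum_if_i)$ lies in $\range\BC_a$ and solves $(t^2\BI+\BB_a^2)\bx=\BC_a\be_j$. Since $\BC_a\be_j\in\range\BB_a$, the identity $\frac2\pi\int_0^\infty(t^2+y^2)^{-1}dt=1/y$ for $y>0$ yields
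\[
\BB_a^\dagger\be_j=\frac2\pi\int_0^\infty\bx\,dt,\qquad\text{so}\qquad
-(\BB_a^\dagger)_{jk}=\frac2\pi\int_0^\infty\frac{f_jf_k}{\sum_if_i}\,dt>0 .
\]
Now replace $t$ by $\sigma_at$ in~\eqref{eq:Q}. The integrand of $\sigma_aQ_{jk}$ converges to the one above and is at most $(t^2+s_j^2/\sigma_a^2)^{-1}$, so dominated convergence applies.
\end{proof}

The next proposition is the core of the proof. Statement $({\rm I}_c)$ bounds the interaction between $T_c$ and the larger classes, and $({\rm II}_c)$ identifies the limit within tier $c$.

\begin{proposition}\label{prop:tiers}
Assume $\theta\to0$. The following hold for $1\le c\le J$.
\begin{itemize}
\item[$({\rm I}_c)$] $\|\BC_c\bb\|=o(L_c)$, and for all $a<c$, $i\in\Gamma_a$ and $k\in T_c$,
\begin{gather*}
\|\BC_c\bg_i\|=O(\sigma_c/\sigma_a),\qquad \|\BC_c\bz_i\|=o(L_a\sigma_c/\sigma_a),\qquad \|\BC_c\BM\BPi_a\|=o(L_a\sigma_c),\\
\ts_k\|\BPi_a\br_k\|=O(\sigma_c/\sigma_a),\qquad \ts_k\|\BPi_a\bz_k\|=O(L_a\sigma_c).
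\end{gather*}
\item[$({\rm II}_c)$] If $\sigma_c\to\infty$, then for all $k\in\Gamma_c$,
\[
\frac{\BC_c\BM\BC_c}{\sigma_cL_c}\to\BB_c,\qquad \frac{\BC_c\bz_k}{L_c}\to\BC_c\be_k,\qquad \sigma_c\br_k\to\BB_c^\dagger\be_k .
\]
\end{itemize}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:tiers}}
We use induction on $c$. Statement $({\rm I}_1)$ only asserts $\|\bb\|=o(L_1)$, and~\eqref{eq:kktb} gives $\|\bb\|\le Ks_1/\beta=K\theta L_1$.

\begin{proof}[\bf Proof that $({\rm I}_1),\dots,({\rm I}_c)$ imply $({\rm II}_c)$]
Write $\BM_c=\BC_c\BM\BC_c$.

\medskip\noindent\textbf{Limit system.} This step does not require $\sigma_c\to\infty$. Insert $\BC=\BC_c+\sum_{a<c}\BPi_a$ into~\eqref{eq:kkt}. By $({\rm I}_c)$ and~\eqref{eq:scale},
\begin{align}
\ts_k\|\BC_c\bz_k-\BM_c\br_k\|&\le\sum_{a<c}\|\BC_c\BM\BPi_a\|\,\ts_k\|\BPi_a\br_k\|=o(\sigma_cL_c)\qquad(k\in T_c),\label{eq:E1}\\
\BM_c&=\sum_{k\in T_c}s_k(\BC_c\bg_k)(\BC_c\bz_k)^\top+o(\sigma_cL_c).\label{eq:E2}
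\end{align}
For $k\in T_c$ we also have
\[
s_k\lag\bg_k,\BC_c\bz_k\rag=s_k\lag\bg_k,\bz_k+\bb\rag-s_k\lag\bg_k,\BC_c\bb\rag-\sum_{a<c}\lag\BPi_a\bg_k,s_k\BPi_a(\bz_k+\bb)\rag .
\]
The second term on the right is $o(\sigma_cL_c)$. Each term of the sum is $O(\sigma_c/\sigma_a)\,O(L_a\sigma_c)=o(\sigma_cL_c)$. With~\eqref{eq:basic} and~\eqref{eq:E1}, this gives
\begin{equation}\label{eq:E3}
\bg_k^\top\BM_c\bg_k\le Ks_k\log\ts_k+o(\sigma_cL_c)\qquad(k\in T_c).
\end{equation}
Taking the trace in~\eqref{eq:E2} now shows $\Tr\BM_c=O(\sigma_cL_c)$. For $k\in T_{c+1}$ the right side of~\eqref{eq:E3} is $o(\sigma_cL_c)$. Since $\|\BM_c\bg_k\|^2\le\|\BM_c\|\,\bg_k^\top\BM_c\bg_k$, we obtain from~\eqref{eq:E1}
\begin{equation}\label{eq:E4}
s_k\|\BC_c\bz_k\|=o(\sigma_cL_c)\quad(k\in T_{c+1}),\qquad \|\BC_c\bz_k\|=O(L_c)\quad(k\in\Gamma_c).
\end{equation}
Take any subsequence along which $\BM_c/(\sigma_cL_c)\to\hat\BM$ and, for $k\in\Gamma_c$, $\BC_c\bz_k/L_c\to\hat\bz_k$ and $\bg_k\to\hat\bg_k$. By $({\rm I}_c)$, $\hat\bg_k\in\range\BC_c$. Let $\hat\BA=[\tau_k\hat\bz_k]_{k\in\Gamma_c}$ and $\hat\BG=[\hat\bg_k]_{k\in\Gamma_c}$. Then \eqref{eq:E1}, \eqref{eq:E2} and~\eqref{eq:E4} give $\hat\BA=\hat\BM\hat\BG$ and $\hat\BM=\hat\BG\hat\BA^\top$. Consequently
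\begin{equation}\label{eq:limit}
\hat\BM^2=\hat\BA\hat\BA^\top,\qquad \lag\hat\BG,\hat\BA\rag=\Tr\hat\BM=\|\hat\BA\|_*,\qquad \|\hat\BG\|\le1 .
\end{equation}

\noindent\textbf{Identification of the limit.} Let $\sigma_c\to\infty$. For $k\in\Gamma_c$ and $j\in T_c\setminus\{k\}$, the ratio $m_{jk}/L_c$ tends to $\hat m_{jk}:=(\hat\bz_k)_k-(\hat\bz_k)_j$, because $\BC_c\bb=o(L_c)$. Since $P_{kk}\to1$ and $s_kP_{jk}\to-\hat G_{jk}\in[0,1]$,
\[
\hat m_{jk}\ge1,\qquad \hat G_{jk}(\hat m_{jk}-1)=0 .
\]
Let $\BA^\star=[\tau_k\BC_c\be_k]_{k\in\Gamma_c}$, and let $\BG^\star=\BB_c^\dagger\BA^\star$ be its polar factor. By Lemma~\ref{lem:Q}, $G^\star_{jk}<0$ for all such $j,k$. Every matrix $\bm X$ with columns in $\range\BC_c$ satisfies
\begin{equation}\label{eq:slack}
\lag\bm X,\hat\BA-\BA^\star\rag=-\sum_{k\in\Gamma_c}\ \sum_{j\in T_c\setminus\{k\}}\tau_kX_{jk}(\hat m_{jk}-1).
\end{equation}
This vanishes for $\bm X=\hat\BG$. Hence
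\[
\lag\BG^\star,\hat\BA\rag\le\|\hat\BA\|_*=\lag\hat\BG,\hat\BA\rag=\lag\hat\BG,\BA^\star\rag\le\|\BA^\star\|_*=\lag\BG^\star,\BA^\star\rag .
\]
Now~\eqref{eq:slack} with $\bm X=\BG^\star$ forces every $\hat m_{jk}$ to equal $1$. So $\hat\BA=\BA^\star$ and $\hat\BM=\BB_c$.

It follows that $(\hat\BG-\BG^\star)\BA^{\star\top}=0$ and $\BB_c(\hat\BG-\BG^\star)=0$. If $c<J$, the columns of $\BA^\star$ are independent. If $c=J$, then $\BB_c$ is injective on $\range\BC_c$. In both cases $\hat\BG=\BG^\star$. The limits do not depend on the subsequence, which proves $({\rm II}_c)$.
\end{proof}

\begin{proof}[\bf Proof that $({\rm I}_a)$ and $({\rm II}_a)$ for all $a<c$ imply $({\rm I}_c)$]
Let $c\ge2$. Throughout this proof $a,a'<c$, $i\notin T_c$ and $k\in T_c$. Define
\[
\eps=\max_is_i\|\BC_c\bg_i\|,\quad
\mu=\max_a\frac{\|\BC_c\BM\BPi_a\|}{L_a},\quad
\gamma=\max_{a,k}\ts_k\sigma_a\|\BPi_a\br_k\|,\quad
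\zeta=\max_{a,k}\frac{\ts_k\|\BPi_a\bz_k\|}{L_a}.
\]
We show that $\eps,\gamma,\zeta=O(\sigma_c)$ and $\mu=o(\sigma_c)$. Together with~\eqref{eq:b} and~\eqref{eq:head} below, these bounds give $({\rm I}_c)$.

\medskip\noindent\textbf{Step 1: the bias and the larger classes.} Since $\theta\to0$ and $s_1\sim\sigma_1$, equation~\eqref{eq:kktb} gives
\begin{equation}\label{eq:b}
\|\BC_c\bb\|\lesssim(\eps+\sigma_c)/\beta=o(L_1/\sigma_1)\,(\eps+\sigma_c).
\end{equation}
Let $i\in\Gamma_a$. Then $\BC_c\bg_i=-\BC_c(s_i\bp_i)$ and $\BC_c(\bz_i+\bb)=\BC_c\log(s_i\bp_i)$, with the logarithm taken entrywise. By $({\rm II}_a)$ and Lemma~\ref{lem:Q}, the entries of $s_i\bp_i$ on $T_c$ have positive limits. The logarithm is locally Lipschitz, so $\|\BC_c(\bz_i+\bb)\|\lesssim\|\BC_c\bg_i\|$. Using $L_a\to\infty$, \eqref{eq:scale} and~\eqref{eq:b}, we get
\begin{equation}\label{eq:head}
s_i\|\BC_c\bz_i\|=o(L_a)\,(\eps+\sigma_c)\qquad(i\in\Gamma_a).
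\end{equation}

\noindent\textbf{Step 2: $\mu=o(\eps+\gamma+\sigma_c)$.} By~\eqref{eq:kkt},
\[
\BC_c\BM\BPi_a=\sum_{l=1}^Ks_l(\BC_c\bz_l)(\BPi_a\bg_l)^\top .
\]
For $i\in\Gamma_{a'}$ we have $L_{a'}\|\BPi_a\bg_i\|=O(L_a)$. This is clear if $a'\ge a$, and it follows from $({\rm I}_a)$ and~\eqref{eq:scale} if $a'<a$. So by~\eqref{eq:head}, the term $l=i$ is $o(L_a)(\eps+\sigma_c)$. For $k\in T_c$, estimate~\eqref{eq:E4} for tier $c-1$ gives $s_k\|\BC_c\bz_k\|=o(\sigma_{c-1}L_{c-1})$. Since $\|\BPi_a\bg_k\|\le\gamma/\sigma_a$, the term $l=k$ is $o(L_a)\gamma$.

\medskip\noindent\textbf{Step 3: $\eps\lesssim\mu+\zeta$.} Put $\bv_l=\sum_{a<c}\BPi_a\bz_l/L_a$. The other expression for $\BM$ in~\eqref{eq:kkt} gives
\[
\sum_{i\notin T_c}s_i(\BC_c\bg_i)\bv_i^\top=\sum_{a<c}\frac{\BC_c\BM\BPi_a}{L_a}-\sum_{k\in T_c}s_k(\BC_c\bg_k)\bv_k^\top=O(\mu+\zeta).
\]
Let $i\in\Gamma_{a'}$. The component $\BPi_a\bv_i$ is bounded for $a<a'$, by $({\rm I}_{a'})$. It tends to $\BC_a\be_i$ for $a=a'$, by $({\rm II}_a)$. It tends to $0$ for $a>a'$, by $({\rm I}_a)$ and~\eqref{eq:scale}. Thus the matrix $[\bv_i]_{i\notin T_c}$ is bounded, and each of its limit points is block triangular with injective diagonal blocks. Its smallest singular value therefore stays away from zero, which proves the claim.

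\medskip\noindent\textbf{Step 4: reduction to $\gamma$.} We have $\BPi_a\BM\BPi_a=\sigma_aL_a(\BB_a+o(1))$ by $({\rm II}_a)$. For $a'\ne a$ we have $\|\BPi_a\BM\BPi_{a'}\|=o(L_a\sigma_{a'})$. This follows from $({\rm I}_{a'})$ if $a'>a$, and from $({\rm I}_a)$ and~\eqref{eq:scale} if $a'<a$. Expanding $\bz_k=\BM\br_k$ and using $\|\br_k\|\lesssim1/\ts_k$, we find
\begin{equation}\label{eq:linear}
\frac{\BPi_a\bz_k}{L_a}=\sigma_a\BB_a\BPi_a\br_k+\frac{o(\gamma)+O(\mu)}{\ts_k}.
\end{equation}
Hence $\zeta\lesssim\gamma+\mu$. Combining this with Steps 2 and 3 gives
\begin{equation}\label{eq:close}
\mu=o(\gamma+\sigma_c),\qquad \eps+\zeta\lesssim\gamma+\sigma_c .
\end{equation}

\noindent\textbf{Step 5: $\gamma=O(\sigma_c)$.} Suppose that $\gamma/\sigma_c\to\infty$ along a subsequence on which $\gamma$ is attained at a fixed pair $(a,k)$. Then $\xi:=\gamma/\ts_k=\sigma_a\|\BPi_a\br_k\|\to\infty$, and the error in~\eqref{eq:linear} is $o(\xi)$. Since $\BB_a$ is positive definite on $\range\BPi_a$,
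\begin{equation}\label{eq:lower}
\lag\BPi_a\br_k,\bz_k\rag\gtrsim L_a\xi^2/\sigma_a,\qquad \|\BPi_a\bz_k\|\lesssim L_a\xi .
\end{equation}
By~\eqref{eq:coord} and the definition of $\gamma$, we have $P_{jk}\le\xi/\sigma_{a'}$ for every $a'<c$ and $j\in\Gamma_{a'}$. Using~\eqref{eq:coord} again, $-(\BPi_a\br_k)_j=P_{jk}+o(\xi/\sigma_a)$ for $j\in\Gamma_a$. For these $j$ we also have $|\Delta_j(\bz_k)|\lesssim L_a\xi$ by~\eqref{eq:lower}, and
\[
\Delta_j(\bz_k)=\Delta_j(\log\bp_k)-\Delta_j(\bb)\le\log(1/P_{jk})+o(L_a)
\]
by $({\rm I}_a)$. Therefore~\eqref{eq:pair}, together with~\eqref{eq:xlogx} for $\sigma=\sigma_a$, gives
\[
\lag\BPi_a\br_k,\bz_k\rag\le\sum_{j\in\Gamma_a}P_{jk}\Big(\log\frac1{P_{jk}}+o(L_a)\Big)+o\Big(\frac{L_a\xi^2}{\sigma_a}\Big)
\le O\Big(\frac{L_a\xi}{\sigma_a}\Big)+o\Big(\frac{L_a\xi^2}{\sigma_a}\Big).
\]
This contradicts~\eqref{eq:lower}. So $\gamma=O(\sigma_c)$, and~\eqref{eq:close} finishes the proof.
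\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $k\in\Gamma_c$. From $({\rm I}_c)$, \eqref{eq:coord} and~\eqref{eq:linear}, we have for every $a<c$
\begin{equation}\label{eq:up}
\sigma_a\BPi_a\br_k=O(1),\qquad \sigma_aP_{jk}=O(1)\ \ (j\in\Gamma_a),\qquad \frac{\BPi_a\bz_k}{L_a}=\sigma_a\BB_a\BPi_a\br_k+o(1).
\end{equation}

\paragraph{Theorem~\ref{thm:main}(a) and (b) for $j\in T_c$.} Suppose first that $\sigma_c\to\infty$. By $({\rm II}_c)$ and Lemma~\ref{lem:Q}, $P_{jk}\sim Q_{jk}\asymp1/\sigma_c$. Also $P_{kk}\to1$ and $u_{jk}=L_c+O(1)$, which gives (a). Every $i\ne k$ has $u_{ik}\ge u_{jk}-O(1)$, so $\rho_{jk}\to1$. This gives (b).

If $\sigma_c$ is bounded, then $u_{jk}$ is bounded. So is $\BC_c(\bz_k+\bb)$, by~\eqref{eq:E4} and $({\rm I}_c)$, and (a) follows. Together with~\eqref{eq:up}, this shows that $P_{kk}\asymp1$ in this case too.

\paragraph{Theorem~\ref{thm:main}(a) and (b) for $j\in\Gamma_a$, $a<c$.} We use downward induction on $a$, so we may assume $m_{ik}=u_{ik}+O(1)$ for all $i\in T_{a+1}$. Pass to a subsequence along which
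\[
\sigma_a\BPi_a\br_k\to\bet,\qquad \sum_{i\in T_{a+1}}\Big(1-\frac{u_{ik}}{L_a}\Big)\to\rho\ge1 .
\]
For $j\in\Gamma_a$ we have $u_{jk}=L_a+O(1)$, and the indices $i\notin T_{a+1}$ contribute $o(1)$ to $\rho_{jk}$. Hence $\rho_{jk}\to\rho$. By~\eqref{eq:coord} and~\eqref{eq:up}, $\sigma_aP_{jk}\to-\eta_j$.

Let $\bet^\star=\rho\BB_a^\dagger\be_k$. Then $\eta^\star_j<0$ on $\Gamma_a$ by Lemma~\ref{lem:Q}, and $\Delta_j(\BB_a\bet^\star)=\rho\Delta_j(\be_k)=\rho/|T_{a+1}|$. Divide the identity $m_{jk}=\Delta_j(\bz_k+\bb)+\avg_{i\in T_{a+1}}m_{ik}$ by $L_a$. Using~\eqref{eq:up} and $\BC_a\bb=o(L_a)$, we get
\[
\hat m_j:=\lim\frac{m_{jk}}{L_a}=\Delta_j(\BB_a\bet)+1-\frac\rho{|T_{a+1}|}=1+\Delta_j\big(\BB_a(\bet-\bet^\star)\big).
\]
Since $P_{kk}\asymp1$ and $\sigma_aP_{jk}\to-\eta_j$, we have $\hat m_j\ge1$ and $\eta_j(\hat m_j-1)=0$. So~\eqref{eq:pair} yields
\[
\lag\bet-\bet^\star,\BB_a(\bet-\bet^\star)\rag=\sum_{j\in\Gamma_a}\eta_j^\star(\hat m_j-1)\le0 .
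\]
Both vectors lie in $\range\BB_a$, so $\bet=\bet^\star$. By Lemma~\ref{lem:Q}, $P_{jk}\sim\rho_{jk}Q_{jk}\asymp1/\sigma_a$. This proves (b) and (a), and completes the induction.

\paragraph{Theorem~\ref{thm:main}(c).} Stationarity of~\eqref{eq:ufm} in $\BW$ and $\BH$ gives $\lambda_W\BW\BW^\top=\lambda_H\BH\BH^\top$. Hence
\[
(\BW^\top\BW)^2=\frac{\lambda_H}{\lambda_W}\sum_kn_k\bz_k\bz_k^\top=(N\lambda_H\BM)^2,
\]
and so $\BW^\top\BW=N\lambda_H\BM$. Let $\Gamma_a$ be the first tier that meets $\{j,k\}$. Then $\be_j-\be_k$ lies in $\range\BC_a$ but not in $\range\BC_{a+1}$. By $({\rm II}_a)$,
\[
\frac{\|\bw_j-\bw_k\|^2}{N\lambda_H\sigma_aL_a}\to(\be_j-\be_k)^\top\BB_a(\be_j-\be_k)>0 .
\]
Since $u_{jk}=L_a+O(1)$, this is the claim.

\paragraph{Theorem~\ref{thm:main}(d).} Here $T=\Gamma_J$, $\sigma_J$ converges and $\BC_J\bb\to0$. By~\eqref{eq:E4} we may assume that $\BC_J\bz_k\to\bz_k^\circ$ for $k\in T$. By~\eqref{eq:up}, $\bp_k$ tends to the softmax of $\bz_k^\circ$ taken over $T$ alone. The matrix $\hat\BA$ in~\eqref{eq:limit} is a positive multiple of $[\hat s_k\bz_k^\circ]_{k\in T}$, so~\eqref{eq:limit} says that $\hat\BG$ is a subgradient of the nuclear norm at the latter matrix. This is the optimality condition of the bias-free problem on $T$, whose probability matrix is unique.\qed

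\subsection{Proof of Corollaries~\ref{cor:uniform} and~\ref{cor:etf}}
\begin{proof}[\bf Proof of Corollary~\ref{cor:uniform}]
Suppose that $\max|m_{jk}-u_{jk}|\to\infty$ along a sequence with $\lambda_b\ge\lambda_0$. If $s_1\to\infty$ along a subsequence, then $\beta\ge\lambda_0s_1^2$ gives $\theta\to0$, contradicting Theorem~\ref{thm:main}(a). So $s_1$ is bounded. Comparing~\eqref{eq:red} with its value at the origin gives $\Tr\BM\le\log K\sum_ks_k^2$ and $\|\bb\|^2\le2\lambda_0^{-1}\log K$. Then $\bz_k=\BM\br_k$, $\bb$ and $\BU$ are all bounded, which is again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:etf}]
We have $\bz_k+\bb=-\BC(m_{jk})_{j\le K}$ and $\bb=o(\log s_1)$. So the first claim follows from Theorem~\ref{thm:main}(a). If $\log s_{K-1}/\log s_1\to1$, then $\BU/\log s_1\to\bone\bone^\top-\BI$, and hence $\BZ/\log s_1\to\BC$.

Conversely, let $\hat\BU$ be a limit point of $\BU/\log s_1$. Its first column is $\bone-\be_1$, so $\BC\hat\BU\ne0$. Convergence to the ETF implies $\|\BZ\bone\|=o(\|\BZ\|_F)$, and so $\BC\hat\BU\bone=0$. Thus every row of $\hat\BU$ has the same sum as the first, namely $K-1$. All entries are at most $1$, so $\hat u_{K,K-1}=1$.
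\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\paragraph{Theorem~\ref{thm:bias}(a).} All tiers are singletons. Hence $\BB_k^\dagger\be_k=\BC_k\be_k/\|\BC_k\be_k\|$ for $k<K$, and $\BB_K=0$. The claims follow from $({\rm I}_1)$, $({\rm II}_k)$ and Theorem~\ref{thm:main}(a).

\paragraph{Theorem~\ref{thm:bias}(b).} Since $s_K\to\infty$, \eqref{eq:basic} gives $P_{kk}\to1$ and $m_{jk}\ge\log s_k-o(1)>0$ for $j\ne k$. Put $\omega=L+\|\bb\|$. By Lemma~\ref{lem:opt}, $0\le\bg_k^\top\BM\bg_k=s_k\lag\bg_k,\bz_k\rag\lesssim s_k\omega$. So~\eqref{eq:kkt} and the Cauchy--Schwarz inequality for $\BM$ give
\begin{equation}\label{eq:frame}
\bz_k=\sum_i\lag\bg_i,\bz_k\rag\,\bg_i,\qquad |\lag\bg_i,\bz_k\rag|=\frac{|\bg_i^\top\BM\bg_k|}{s_k}\lesssim\omega\sqrt{\frac{s_i}{s_k}} .
\end{equation}
For $i\ne j$, call $F_{ji}=s_i^2P_{ji}=s_i|G_{ji}|\le s_i$ the \emph{flow} from $i$ to $j$. Equation~\eqref{eq:kktb} says that for every set $V$ of classes,
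\begin{equation}\label{eq:flow}
\beta\sum_{j\in V}b_j=(\text{flow out of }V)-(\text{flow into }V).
\end{equation}

\medskip\noindent\textbf{Step 1: $\|\bb\|=O(L)$.} Adding a penalty on $\|\bb\|^2$ cannot increase the norm of the optimal bias. It therefore suffices to treat $\beta=0$ with the same strengths. The flow into $j$ then equals $s_jG_{jj}\le s_j$, so $|G_{ji}|\le\min\{1,s_j/s_i\}$. Substituting this into~\eqref{eq:frame} gives
\begin{equation}\label{eq:tri}
Z_{jk}=o(\omega)\quad(j>k),\qquad |Z_{kk}|\lesssim G_{kk}\,\omega+o(\omega).
\end{equation}
In particular $\sum_{l\le k}Z_{lk}=o(\omega)$, because $\bz_k\perp\bone$. Averaging $m_{lk}\ge0$ over $l\le k$ yields
\begin{equation}\label{eq:diag}
Z_{kk}\ge\avg_{l\le k}b_l-b_k-o(\omega).
\end{equation}
Suppose that $\omega/L\to\infty$ and $\bb/\omega\to\hat\bb$ along a subsequence. Then $\hat\bb$ is a unit vector orthogonal to $\bone$. Since $\bz_1=o(\omega)$ and $m_{j1}\ge0$, its largest entry is $\hat b_1$. Let $k$ be the first index with $\hat b_k<\hat b_1$.

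For $i<k$, \eqref{eq:tri} and~\eqref{eq:diag} give $m_{ki}\gtrsim\omega$, so $F_{ki}\le e^{2L-m_{ki}}\to0$. For $i>k$ we have $F_{ki}\le s_i=o(s_k)$. The flow into $k$ is thus $o(s_k)$, so $G_{kk}\to0$ and $Z_{kk}=o(\omega)$. But~\eqref{eq:diag} gives $Z_{kk}\gtrsim\omega$, a contradiction.

\medskip\noindent\textbf{Step 2: the induction hypothesis.} Return to the given $\beta$. Now~\eqref{eq:frame} holds with $\omega\asymp L$. Pass to a subsequence along which $\BG\to\hat\BG$ and $(b_1-b_j)/L\to\delta_j$. Let $\bq_1=0$, and for $k\ge2$ let
\[
\bq_k=\frac{(k-1)\be_k-\sum_{l<k}\be_l}{\sqrt{k(k-1)}}
\]
be the Helmert vectors. We prove by induction on $k$ that
\begin{equation}\label{eq:H}
\delta_k=\phi_k,\qquad \hat\bg_k=\bq_k,\qquad Z_{jk}=o(L)\quad(j>k).
\end{equation}

Since $\theta\to\infty$, we have $\beta\|\bb\|=o(s_1)$, and~\eqref{eq:kktb} gives $\hat\bg_1=0$. Then $\bz_1=o(L)$ by~\eqref{eq:frame}, which proves~\eqref{eq:H} for $k=1$. It follows that $m_{j1}/L\to\delta_j$. Equation~\eqref{eq:flow} gives $F_{j1}\le s_j+\beta|b_j|$, and taking logarithms yields
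\begin{equation}\label{eq:delta}
\delta_j\ge\phi_j\ge1\qquad(j\ge2).
\end{equation}
Note also that $\phi_1\le\phi_2\le\dots\le\phi_K$.

Suppose that~\eqref{eq:H} holds for all indices up to $i$. Then $m_{li}/L\to\alpha_i$ for $l<i$. For $j>i$ we have $m_{ji}-\avg_{l\le i}m_{li}=\avg_{l\le i}b_l-b_j+o(L)$, that is,
\begin{equation}\label{eq:margin}
\frac{m_{ji}}L\to\delta_j-\frac1i\sum_{l\le i}\phi_l+\frac{i-1}i\alpha_i .
\end{equation}
So~\eqref{eq:H} for all $k$ implies the theorem. Moreover, $\phi_l\le2-\alpha_i$ for $2\le l\le i$, so the limit in~\eqref{eq:margin} is at least $\delta_j-2(1-\alpha_i)$. Therefore
\begin{equation}\label{eq:inflow}
F_{ji}\le e^{(2-\delta_j+o(1))L}\qquad(j>i).
\end{equation}

\noindent\textbf{Step 3: the limit of column $k$.} Let $k\ge2$, and assume~\eqref{eq:H} for all smaller indices. As $\|\hat\BG\|\le1$, a unit column of $\hat\BG$ is orthogonal to all other columns. Hence $\hat\bg_k\perp\bq_i$ for $i<k$, which means that $\hat\bg_k$ is constant on $\{1,\dots,k-1\}$.

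Let $\bm\Lambda$ be the projection that replaces the first $k-1$ coordinates by their average. It annihilates $\hat\bg_i$ for $i<k$ and fixes $\hat\bg_k$. So~\eqref{eq:frame} gives
\[
\bm\Lambda\bz_k=\lag\bg_k,\bz_k\rag\,\hat\bg_k+o(L+\|\bz_k\|),\qquad 0\le\lag\bg_k,\bz_k\rag\lesssim L .
\]
The entries of $\bz_k$ sum to zero and are at most $Z_{kk}+O(L)$. Hence $\|\bz_k\|\lesssim\|\bm\Lambda\bz_k\|+L$, and so $\bz_k=O(L)$.

Pass to a subsequence along which $\bz_k/L\to\bx$. Then $\bm\Lambda\bx=\nu\hat\bg_k$ with $\nu=\lag\hat\bg_k,\bx\rag\ge0$. For $j\ne k$,
\begin{equation}\label{eq:comp}
\hat m_j:=\lim\frac{m_{jk}}L=x_k-x_j+\delta_j-\delta_k\ge\alpha_k,\qquad\text{with equality if }\hat G_{jk}<0 .
\end{equation}
For $l<k$ we have $\delta_l=\phi_l\le\delta_k$. Averaging~\eqref{eq:comp} over these $l$ gives
\begin{equation}\label{eq:gap}
x_k-\avg_{l<k}x_l\ge\alpha_k>0 .
\end{equation}
Thus $\bm\Lambda\bx\ne0$ and $\nu>0$. From $\nu=\lag\hat\bg_k,\bm\Lambda\bx\rag=\nu\|\hat\bg_k\|^2$ we get $\|\hat\bg_k\|=1$. Also $x_j=\nu\hat G_{jk}\le0$ for all $j>k$.

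\medskip\noindent\textbf{Step 4: $\delta_k=\phi_k$.} Suppose that $\delta_k>\phi_k$, and let $V=\{j:\delta_j\ge\delta_k\}$. Then $k\in V\subseteq\{k,\dots,K\}$. By~\eqref{eq:inflow} and $2-\delta_k<\max\{\alpha_k,\kappa\}$, the flow into $V$ from the classes $i<k$ is $o(s_k+\beta)$. The flow from the classes $i>k$ is $o(s_k)$.

The vector $\lim\bb/L$ sums to zero and is strictly smaller on $V$ than off $V$, so $\sum_{j\in V}b_j\to-\infty$. By~\eqref{eq:flow}, the flow out of $V$ is therefore $o(s_k)$. Hence $\hat\bg_k$ is supported on $V$.

It follows that $\avg_{l<k}x_l=0$, so $x_k\ge\alpha_k$ by~\eqref{eq:gap}. Since $\hat\bg_k$ is a unit vector orthogonal to $\bone$, some $j\in V\setminus\{k\}$ has $\hat G_{jk}<0$. For this $j$ we have $x_j<0$ and $\delta_j\ge\delta_k$, so $\hat m_j>\alpha_k$. This contradicts~\eqref{eq:comp}.

\medskip\noindent\textbf{Step 5: $\hat\bg_k=\bq_k$.} Suppose that $\hat G_{jk}<0$ for some $j>k$. Then $\hat m_j=\alpha_k$, $x_j<0$ and $\sum_{l\le k}x_l>0$. Setting $\hat m_k=0$, we obtain
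\[
0<\sum_{l\le k}(x_l-x_j)=\sum_{l\le k}(\hat m_j-\hat m_l)+\sum_{l\le k}(\phi_l-\delta_j)\le\alpha_k-\delta_j\le0 .
\]
Here we used $\hat m_l\ge\alpha_k$ for $l<k$, $\phi_1=0$, $\phi_l\le\phi_j\le\delta_j$, and~\eqref{eq:delta}. This contradiction shows that $\hat G_{jk}=0$, and hence $x_j=0$, for all $j>k$.

So $\hat\bg_k$ is a unit vector orthogonal to $\bone$, supported on $\{1,\dots,k\}$ and constant on $\{1,\dots,k-1\}$, with $\hat G_{kk}\ge0$. The only such vector is $\bq_k$. This proves~\eqref{eq:H}, and with it the theorem.\qed

\begin{thebibliography}{99}
\bibitem{BKV23} T.~Behnia, G.~R. Kini, V.~Vakilian, and C.~Thrampoulidis. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. In \emph{AISTATS}, 2023. arXiv:2303.07608.
\bibitem{DTN24} H.~Dang, T.~Tran, T.~Nguyen, and N.~Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. In \emph{ICML}, 2024. arXiv:2401.02058.
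\bibitem{DTO23} H.~Dang, T.~Tran, S.~Osher, H.~Tran-The, N.~Ho, and T.~Nguyen. Neural collapse in deep linear networks: From balanced to imbalanced data. In \emph{ICML}, 2023. arXiv:2301.00437.
\bibitem{FHLS21} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{Proc. Natl. Acad. Sci.}, 118(43):e2103091118, 2021.
\bibitem{HL24} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{J. Mach. Learn. Res.}, 25, 2024. Numbering follows arXiv:2309.09725.
\bibitem{LXS26} Q.~Li, H.~Xiao, L.~Shen, and Y.~Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753, 2026.
\bibitem{LS22} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 59:224--241, 2022.
\bibitem{MPP20} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
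\bibitem{PHD20} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{Proc. Natl. Acad. Sci.}, 117(40):24652--24663, 2020.
\bibitem{RZH03} S.~Rosset, J.~Zhu, and T.~Hastie. Margin maximizing loss functions. In \emph{NIPS}, 2003.
\bibitem{TKV22} C.~Thrampoulidis, G.~R. Kini, V.~Vakilian, and T.~Behnia. Imbalance trouble: Revisiting neural-collapse geometry. In \emph{NeurIPS}, 2022. arXiv:2208.05512.
\bibitem{ZT26} Y.~Zhao and C.~Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011, 2026.
\bibitem{ZDZ21} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021.
\end{thebibliography}
\end{document}
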